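# Sharp Thresholds and a Third Stage in Feature Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on corrupted labels often learn the correct rule before they memorize the errors. Han et al. (2025) proved such a two-stage picture for a two-layer ReLU convolutional network on signal-noise data. They take $\kappa=n\cdot\mathrm{SNR}^2$ of constant order, a small flipping rate $\tau$, and dimension $\widetilde\Omega(n^2)$. We determine when these stages occur and show that a third can follow. Our analysis allows every constant $\tau\in(0,1/2)$, adversarial flips and growing $\kappa$. It also allows nearly linear dimension, if a small fraction of the samples is excepted.

*Stage I* occurs at every small initialization if $\kappa(1-2\tau)>2$, and the constant $2$ is optimal. In *Stage II*, every sample is fitted, with a margin that we identify up to an additive constant at every iterate. In *Stage III*, the test error on data with spurious features reaches chance level.

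When the initialization is small but dominates the overlaps between noise patches, training follows an explicit planar differential equation. Stage I then has the sharp threshold $\kappa(1-2\tau)=1$. The late test error is $\tau/2$ if $\kappa(1-4\tau)>1$, and $1/2$ if $\kappa(1-4\tau)<1$.

## 1 Introduction

Over-parameterized networks can fit wrong labels, but they tend to fit the correct ones first (Arpit et al., 2017). Early stopping and small-loss sample selection (Han et al., 2018) both depend on this order of events.

Han et al. (2025) explained the order within feature learning theory. Their Theorem 4.1 gives an early iterate at which the network predicts the true label of every training sample. Their Theorem 4.2 gives a later iterate at which a constant fraction of the wrong labels is fitted and the test error is at least $\tau/2$. The results are stated for $\kappa,\tau=\Theta(1)$. The proof takes $\tau$ below $0.7\%$ and verifies its numerical constraints for $5.237\le\kappa\le5.49$. It does not locate the boundary of the phenomenon, and it gives no upper bound on the late test error. This leads to the question:

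> *For which signal strengths and noise rates does learning precede memorization, and how much harm does memorization finally do?*

| | Han et al. (2025) | This paper |
|---|---|---|
| Labels | random flips at a small rate | arbitrary flips, any constant $\tau\in(0,1/2)$ |
| Signal | $\kappa=\Theta(1)$ | $\kappa=\Omega(1)$ |
| Dimension, at fixed $\kappa$ and training time | $\widetilde\Omega(n^2)$ | the same, or $\widetilde\Omega(n)$ with $\varepsilon n$ samples excepted |
| Stage I | no threshold | threshold $\kappa(1-2\tau)=2$ for very small initialization, $\kappa(1-2\tau)=1$ for stable initialization |
| Stage II | one iterate, a fraction of the noisy samples | all iterates, all samples |
| Late test error | at least $\tau/2$ | $\tau/2$ or $1/2$, with threshold $\kappa(1-4\tau)=1$ for stable initialization |

*Table 1. Overview for symmetric flipping rates. Stable initialization is defined in Section 4.*

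**Our main contributions.** We keep the network, the algorithm and the test distribution of Han et al. (2025), and we weaken their assumptions.

- *Stage I.* We find the sharp threshold, which changes by a factor of two with the initialization scale (Theorems 4.1 and 4.2).
- *Stage II.* All margins equal $\log(1+s)+O(1)$ at rescaled time $s$, uniformly in $\kappa$. A stronger signal therefore cannot postpone memorization beyond a fixed time (Theorem 4.3).
- *Stage III.* Above a critical noise rate, the noise patches of the *clean* samples also overpower the signal. Below it, the lower bound $\tau/2$ is attained (Theorem 4.4).
- *The whole trajectory.* A planar equation gives the exact window for early stopping. It also shows that ranking samples by loss still works after memorization (Theorem 4.5 and Proposition 4.6).

## 2 Related Work

**Feature Learning Theory.** We use the signal-noise decomposition of Cao et al. (2022). Kou et al. (2023) analyzed the present network for $\kappa=O(1/\log T^*)$ and a small flipping rate. We borrow their observation that initially active neurons remain active. They also keep all loss derivatives within a constant ratio, a strategy due to Chatterji and Long (2021) and brought to networks by Frei et al. (2022). Han et al. (2025, Appendix A) name the lack of this balance as a main obstacle at $\kappa=\Theta(1)$. We prove that the balance does hold, with a constant independent of $\kappa$.

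**Label Noise Theories.** Li et al. (2020) justify early stopping near initialization, and Liu et al. (2020) prove early learning for a linear model. George et al. (2023) find two phases for ReLU networks under the hinge loss. Hashimoto et al. (2025) treat strong signals and all noise rates below $1/2$ for the linear maximum-margin classifier. Logarithmic margin growth is known asymptotically for linear logistic regression (Soudry et al., 2018). Boncoraglio and Zdeborová (2026) obtain a sharp phase diagram for early stopping, for square-loss kernel gradient flow on a different data model.

*In comparison*, our thresholds concern the finite-time trajectory of a trained ReLU network. To our knowledge, Han et al. (2025) is the strongest earlier result on the stages of this model.

## 3 Problem Setup

**Data and Labels.** Sample $i\in[n]$ has two patches, $\mathbf x_i=[y_i\boldsymbol\mu,\boldsymbol\xi_i]$, with independent $\boldsymbol\xi_i\sim\mathcal N(0,\sigma_\xi^2\mathbf I_d)$. As in Han et al. (2025), each true class $y\in\{1,-1\}$ has $n/2$ samples. The observed label $\tilde y_i$ is wrong on a fraction $\tau_y$ of class $y$. The flipped set may depend arbitrarily on the data and the initialization. We put $\omega_i=y_i\tilde y_i$, and call $i$ *clean* if $\omega_i=1$ and *noisy* otherwise.

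**Two-Layer ReLU CNN.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(z)=\mathbb 1(z\ge0)$, let
$$f(\mathbf W,[\mathbf x^{(1)},\mathbf x^{(2)}])=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big(\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\Big).$$

**Gradient Descent with Logistic Loss.** The margin of sample $i$ is $z_i=\tilde y_if(\mathbf W,\mathbf x_i)$. We run $T^*$ steps of size $\eta$ on $L_{\rm tr}=\frac1n\sum_i\log(1+e^{-z_i})$, from independent $\mathbf w^{(0)}_{j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I_d)$.

**Evaluation.** Following Han et al. (2025), test points reuse training patches as spurious features:
$$L^{0-1}_D(\mathbf W)=\mathbb P\big(yf(\mathbf W,[y\boldsymbol\mu,\boldsymbol\xi_i+\boldsymbol\zeta])<0\big).$$
Here $y$ and $i$ are uniform, $\boldsymbol\zeta\sim\mathcal N(0,\sigma_\xi^2\mathbf I_d)$, and the three are independent.

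**Signal-Noise Decomposition.** We write
$$\mathbf w^{(t)}_{j,r}=\mathbf w^{(0)}_{j,r}+j\gamma^{(t)}_{j,r}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\sum_{i=1}^n\rho^{(t)}_{j,r,i}\frac{\boldsymbol\xi_i}{\sigma_\xi^2d}.$$
The usual normalization by $\|\boldsymbol\xi_i\|^2$ changes $\rho$ by a factor close to one and does not affect our conclusions.

## 4 Main Results

**Notation.** Define
$$\kappa=\frac{n\|\boldsymbol\mu\|^2}{\sigma_\xi^2d},\qquad \theta_y=\kappa(1-2\tau_y),\qquad \bar\tau=\frac{\tau_1+\tau_{-1}}2,\qquad \varsigma=\sigma_0\sigma_\xi\sqrt d,\qquad h=\frac{\eta\sigma_\xi^2d}{nm}.$$
Iteration $t$ has rescaled time $s=ht$, and the horizon is $S=hT^*\ge1$. Fix an arbitrarily small $c_0\in(0,0.01]$. The positive constants $c,C,s_1,s_2,s_3$, and those in $O(\cdot)$ and $\asymp$, depend only on $c_0$.

**Condition 4.1.** Let $\delta\in(0,1/2)$ and $0<\nu\le\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ is small enough and $C_0$ is large enough in terms of $c_0$.

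1. $\kappa\ge c_0$ and $c_0\le\tau_y\le\frac12-c_0$ for both $y$.
2. One of the following holds:
   - **(A)** $d\ge C_0\nu^{-2}\,n\,(n+\kappa\log(n/\delta))\log^2(e+S)$;
   - **(B)** $d\ge C_0\nu^{-2}\varepsilon^{-1}(1+\kappa)^2S^3\,n\log(2T^*)$.
3. $m\ge C_0\varepsilon^{-2}\log(n/\delta)$ and $n\ge C_0\log(m/\delta)$.
4. $\max\{\varsigma,\ \sigma_0\|\boldsymbol\mu\|\sqrt{\log(m/\delta)}\}\le\varepsilon/C_0$.
5. $h(1+\kappa)\le\varepsilon$.

The initialization is **stable** if, in addition, $\varsigma\ge\nu/\varepsilon^2$.

**Remarks on Condition 4.1.** For constant flipping rates, the condition of Han et al. (2025) implies ours with (A) and $\nu=\varepsilon=\varepsilon_0$. They require $\varsigma\lesssim\sqrt{n/d}$, whereas we allow $\varsigma$ up to a small constant. For fixed $\kappa,S,\varepsilon$, case (B) makes the initialization stable once $\varsigma\gtrsim\sqrt{n\log(2T^*)/d}$. Stability is assumed only where stated.

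All results below assume Condition 4.1 and concern iterations $t\le T^*$. Unless another probability is given, they hold on one event of probability at least $1-\delta$, simultaneously for all admissible labelings.

They involve a set $\mathcal B$ of exceptional samples that does not depend on $t$. **Under (A), $\mathcal B$ is empty.** Under (B), $|\mathcal B|\le\varepsilon n$. Samples outside $\mathcal B$ are called *typical*. We set
$$\mathsf{err}=2\exp\Big(-\frac{c}{\varsigma^2+\kappa n/d}\Big)\ \text{ under (A)},\qquad \mathsf{err}=2\varepsilon\ \text{ under (B)}.$$
Under the condition of Han et al. (2025), $\mathsf{err}=e^{-\Omega(d/n)}$.

### 4.1 Feature Learning Process with Label Noise

**Stage I. The Model Predicts the True Labels.**

**Theorem 4.1.** *Suppose that $\min_y\theta_y\ge2+c_0$, or that the initialization is stable and $\min_y\theta_y\ge1+c_0$. For $C\varepsilon\le s\le s_1$:*

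1. *Typical clean samples have $z_i\ge cs$, and typical noisy samples have $z_i\le-cs$.*
2. *If $s\ge s_1/2$, then $L_D^{0-1}(\mathbf W^{(t)})\le\mathsf{err}$.*
3. *If $\min_y\theta_y\ge2+c_0$, then $\min_{j,r}\gamma_{j,r}>\max_{j,r}\rho_{j,r,i}$ for every typical $i$.*

For the converse, call an iteration *covered* if at least one of the following holds: $s\le c_0$; $\max_y\tau_y\le\frac14-c_0$; the initialization is stable.

**Theorem 4.2.** *Fix a class $y$. The following hold at all covered iterations with $s\ge C\varepsilon$.*

1. *If $\theta_y\le1-c_0$, every typical noisy sample of class $y$ has $z_i>0$.*
2. *If $\theta_y\le2-c_0$, then $\max_r\gamma_{y,r}<\max_r\rho_{\tilde y_i,r,i}$ for some typical noisy $i$.*
3. *Let $\theta_y\le2-c_0$, let (A) hold, and let $\varsigma\le h\sqrt{n/d}$. Suppose that the labels are independent of the noise patches and the initialization, and that $n\ge n_0(c_0,\varepsilon,\delta)$. With probability at least $1-2\delta$, some noisy sample has $z_i>0$ at all these iterations.*

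**Insights from Theorems 4.1 and 4.2.** The conclusion of Theorem 4.1 of Han et al. (2025) needs more than $\kappa=\Theta(1)$: its threshold is $\min_y\theta_y=2$. The dependence on initialization comes from the share of neurons that memorize a patch. This share stays near one half under stable initialization. From a very small initialization, the first step can raise it almost to one.

**Stage II. The Model Fits Every Label.**

**Theorem 4.3.** *At every iteration, every typical sample satisfies*
$$|z_i-\log(1+s)|\le C.$$
*For $s\ge s_2$, all typical samples therefore have $z_i>0$, and $L_D^{0-1}(\mathbf W^{(t)})\ge\bar\tau/2-\mathsf{err}$. Under (A), $L_{\rm tr}(\mathbf W^{(t)})\asymp1/(1+s)$ for all $t$. At covered iterations, every typical noisy sample also has $\frac1m\sum_r(\rho_{\tilde y_i,r,i}-\gamma_{y_i,r})=\log(1+s)+O(1)$.*

**Stage III. Clean Patches Overpower the Signal.**

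**Theorem 4.4.** *Let $s\ge s_3$ and $\tau_{\rm c}=\frac14(1-\frac1\kappa)$. If the initialization is stable, then*
$$\bar\tau\le\tau_{\rm c}-c_0\ \Longrightarrow\ \big|L_D^{0-1}-\tfrac{\bar\tau}2\big|\le\mathsf{err},\qquad\quad \bar\tau\ge\tau_{\rm c}+c_0\ \Longrightarrow\ \big|L_D^{0-1}-\tfrac12\big|\le\mathsf{err}.$$
*For every initialization allowed by Condition 4.1,*
$$\max_y\tau_y\le\tfrac17\big(1-\tfrac2\kappa\big)-c_0\ \Longrightarrow\ \big|L_D^{0-1}-\tfrac{\bar\tau}2\big|\le\mathsf{err},$$
$$\min_y\tau_y\ge\tfrac25\big(1-\tfrac1\kappa\big)+c_0\ \Longrightarrow\ L_D^{0-1}\ge\tfrac12-\mathsf{err}.$$

**Insights from Theorem 4.4.** Noisy labels hold back the signal, so clean samples must draw more of their margin from their own noise patches. Past the threshold, those patches decide the test prediction. Under stable initialization, no signal strength prevents this when $\bar\tau>1/4$. For $\kappa=20$ and $\tau_1=\tau_{-1}=0.4$, the test error goes from nearly zero to at least $\frac12-\mathsf{err}$ at every allowed initialization.

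### 4.2 The Exact Trajectory, Early Stopping and Sample Selection

Let $g(z)=1/(1+e^z)$. For a flipping rate $\tau$, consider
$$\dot{\mathsf b}_\pm=\tfrac12g(\mathsf z_\pm),\qquad \mathsf z_\pm=\mathsf b_\pm\pm\mathsf a,\qquad \mathsf a=\kappa\big((1-\tau)\mathsf b_+-\tau\mathsf b_-\big),\qquad \mathsf b_\pm(0)=0.\tag{1}$$

**Theorem 4.5.** *Let the initialization be stable, and solve (1) with $\tau=\tau_y$. For every $r$ and every typical $i$ of class $y$,*
$$|\gamma^{(t)}_{y,r}-\mathsf a(s)|+|z_i^{(t)}-\mathsf z_{\omega_i}(s)|\le C\varepsilon\log(e+s).$$

**Proposition 4.6.** *Let the initialization be stable and $\tau_1=\tau_{-1}=\tau$.*

- ***Early stopping.*** *There are times $0\le s_{\rm mem}\le s_{\rm col}\le\infty$, determined by (1), with the following property. For fixed $\kappa,\tau,s$ and $\varepsilon\to0$,*
$$L_D^{0-1}(\mathbf W^{(\lfloor s/h\rfloor)})\to\begin{cases}0,&0<s<s_{\rm mem},\\ \tau/2,&s_{\rm mem}<s<s_{\rm col},\\ 1/2,&s>s_{\rm col}.\end{cases}$$
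*Always $s_{\rm mem}\le C$. We have $s_{\rm mem}>0$ if and only if $\kappa(1-2\tau)>1$, and then $s_{\rm mem}<s_{\rm col}$. We have $s_{\rm col}<\infty$ if and only if $\kappa(1-4\tau)<1$.*
- ***Sample selection.*** *For $C\varepsilon\le s\le\min\{S,e^{c/\varepsilon}\}$, every typical clean sample has a smaller loss than every typical noisy sample.*

**Remarks on Proposition 4.6.** The fixed loss cutoff $\log2$ of Han et al. (2025) separates the samples only during Stage I. Ranking by loss also works after memorization, and even when Stage I is absent.

## 5 Proof Sketch

**Technical Novelty.** We reduce training to a scalar recursion that needs only coarse information about activations. For this recursion we prove that losses are balanced, without assuming that the signal coefficients increase. Overlaps between patches are controlled on average over samples, which permits case (B).

Write $\Delta x=x^{(t+1)}-x^{(t)}$, $g_i=g(z_i)$ and $\beta_i^{(t)}=h\sum_{t'<t}g_i^{(t')}$. Within a class $y$, let $I_+$ and $I_-$ be the *groups* of typical clean and typical noisy samples. A bar, as in $\bar g_\pm$, denotes a group average. Define
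$$A_y=\frac\kappa2\big((1-\tau_y)\bar\beta_+-\tau_y\bar\beta_-\big).\tag{2}$$
Given sequences $a,b_i$ that start at zero, call a step *regular* if, for all $i\in I_+\cup I_-$,
$$|z_i-b_i-\omega_ia|\le10\varepsilon,\qquad \Delta b_i=hp_ig_i,\qquad \Delta a=q\,\Delta A_y,\tag{3}$$
with $p_i\in[\frac12-2\varepsilon,1]$ and $q\in[0,2]$. The numbers $p_i$ and $q$ may change arbitrarily from step to step.

**Lemma 5.1 (Balance).** *For any sequences whose steps before $t$ are regular,*
$$|b_i^{(t)}+\omega_ia^{(t)}-\log(1+s)|\le C,\qquad b_i^{(t)}\asymp\beta_i^{(t)}\asymp\log(1+s).$$

The proof uses only the direction in which $a$ moves and the smallness of its steps. This is why $\kappa$ does not enter the constants.

**Proposition 5.2 (Reduction).** *Let $b_i=\frac1m\sum_r\rho_{\tilde y_i,r,i}$. There are sequences $a_1,a_{-1}$ for which every step $t\le T^*$ is regular in both classes. Under stable initialization, $p_i\le\frac12+2\varepsilon$. For typical $i$ and both $y$,*
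$$\big|yf(\mathbf W^{(t)},[y\boldsymbol\mu,\boldsymbol\xi_i])-Q_{y,i}\big|\le10\varepsilon,\qquad Q_{y,i}:=a_y+y\tilde y_ib_i.\tag{4}$$

**Three-Stage Analysis.** At the start, $a_y\approx\theta_ys/4$ and $b_i\approx p_is/2$. The extreme values $p_i=\frac12$ and $p_i=1$ give the two thresholds for Stage I. Later, balance forces $b_i\approx\log(1+s)-\omega_ia_{y_i}$. Substituting this in (2) with $p_i=\frac12$ gives $a_y\approx\frac{\theta_y}{1+\kappa}\log(1+s)$. A clean patch overpowers the opposite signal when $a_1+a_{-1}<\log(1+s)$, that is, when $\bar\tau>\tau_{\rm c}$. The appendices give complete proofs.

## 6 Conclusion and Limitations

The quantity $\kappa(1-2\tau)$ decides whether learning precedes memorization. Under stable initialization, $\kappa(1-4\tau)$ decides whether memorization leads to test error $\tau/2$ or to chance level.

**Limitations.** Without stability we only bracket the Stage III threshold. In that case, for flipping rates of $1/4$ or more, Theorem 4.2 covers only an initial time window. Case (B) has a polynomial dependence on the horizon. Stage III concerns test points that reuse training patches, so it does not contradict benign overfitting on fresh noise. The paper is theoretical and reports no experiments.

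## References

- Arpit, D., et al. A closer look at memorization in deep networks. ICML, 2017.
- Boncoraglio, F. and Zdeborová, L. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- Chatterji, N. and Long, P. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
- Frei, S., Chatterji, N., and Bartlett, P. Benign overfitting without linearity. COLT, 2022.
- George, E., Murray, M., Swartworth, W., and Needell, D. Training shallow ReLU networks on noisy data using hinge loss: when do we overfit and is it benign? NeurIPS, 2023.
- Han, A., Huang, W., Zhou, Z., Niu, G., Chen, W., Yan, J., Takeda, A., and Suzuki, T. On the role of label noise in the feature learning process. ICML, 2025. arXiv:2505.18909.
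- Han, B., et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. NeurIPS, 2018.
- Hashimoto, I., Volgushev, S., and Zwiernik, P. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
- Kou, Y., Chen, Z., Chen, Y., and Gu, Q. Benign overfitting in two-layer ReLU convolutional neural networks. ICML, 2023.
- Li, M., Soltanolkotabi, M., and Oymak, S. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
- Liu, S., Niles-Weed, J., Razavian, N., and Fernandez-Granda, C. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.
- Smith, H. L. *Monotone Dynamical Systems*. AMS, 1995.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. JMLR, 2018.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

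## Appendix A. Preliminary Lemmas

We often use two elementary facts.

- The function $\log g$ is decreasing and $1$-Lipschitz.
- *Barrier principle.* Suppose a sequence starts at or below $B$, has increments at most $\iota$, and does not increase from any value above $B$. Then it stays at or below $B+\iota$.

Define
$$x_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle,\qquad G_{ik}=\frac{\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle}{\sigma_\xi^2d}-\mathbb 1(i=k),\qquad \chi_i=\frac{\langle\boldsymbol\mu,\boldsymbol\xi_i\rangle}{\sigma_\xi\|\boldsymbol\mu\|}.$$

**Lemma A.1.** *With probability at least $1-\delta$:*

1. *$\|\mathbf G\|_2\le C\sqrt{n/d}\le\frac12$, $\|\boldsymbol\chi\|_2\le2\sqrt n$ and $\|\boldsymbol\chi\|_\infty\le C\sqrt{\log(n/\delta)}$.*
2. *For all $j,r$, $|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\mu\rangle|\le\varepsilon/4$ and $\|\mathbf w_{j,r}^{(0)}\|\le2\sigma_0\sqrt d$.*
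3. *For all $j,i$, $\frac1m\sum_r|x^{(0)}_{j,r,i}|\le2\varsigma$. Each of the inequalities $x^{(0)}_{j,r,i}>\varepsilon\varsigma$ and $x^{(0)}_{j,r,i}<-\varepsilon\varsigma$ holds for at least $(\frac12-\varepsilon)m$ indices $r$.*

*Proof.* A standard Gaussian $d\times n$ matrix $\mathbf Z$ with $d\ge n$ satisfies $\|\mathbf Z^\top\mathbf Z/d-\mathbf I\|_2\le C\sqrt{n/d}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). The rest of items 1 and 2 follows from Gaussian and chi-square tail bounds.

Given the patches, the variables $x^{(0)}_{j,r,i}$, $r\in[m]$, are independent centered Gaussians with variance in $[\varsigma^2/2,3\varsigma^2/2]$. Their mean absolute value is at most $\varsigma$. Each inequality in item 3 has probability at least $\frac12-0.6\varepsilon$. Hoeffding's inequality, in its bounded and sub-Gaussian forms, and a union bound finish the proof. ∎

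This event does not involve the observed labels. We work on it from now on.

## Appendix B. Analysis with Label Noise

### B.1 Coefficient Iteration

Gradient descent gives
$$\Delta\rho_{j,r,i}=hj\tilde y_ig_i\sigma'(x_{j,r,i}),\qquad \Delta\gamma_{j,r}=\frac{h\kappa}n\sum_i\omega_ig_i\sigma'(\langle\mathbf w_{j,r},y_i\boldsymbol\mu\rangle).$$
Thus $|\rho_{j,r,i}|\le\beta_i\le s$ and $|\gamma_{j,r}|\le\kappa\beta_{\max}$, where $\beta_{\max}=\max_{i\in[n]}\beta_i$. Taking inner products in the decomposition gives
$$x_{j,r,i}=x^{(0)}_{j,r,i}+\rho_{j,r,i}+\psi_{j,r,i},\qquad \boldsymbol\psi_{j,r}=\mathbf G\boldsymbol\rho_{j,r}+j\gamma_{j,r}\sqrt{\tfrac n{\kappa d}}\,\boldsymbol\chi,\tag{5}$$
$$|\langle\mathbf w_{j,r},j\boldsymbol\mu\rangle-\gamma_{j,r}|\le\varepsilon/4+2\sqrt{\kappa n/d}\,\beta_{\max}.\tag{6}$$

**The exceptional set.** Under (A), put $H_{j,r,i}=\nu/2$. Under (B), put
$$H_{j,r,i}=\max_{1\le t\le T^*}\frac{|\psi^{(t)}_{j,r,i}|}{\min\{1,ht\}}.$$
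In both cases let $\mathcal B=\{i:\frac1m\sum_{j,r}H_{j,r,i}^2>\nu^2\}$. This set is empty under (A).

Under (B), equation (5) gives $\|\Delta\boldsymbol\psi_{j,r}\|_2\le hJ$ at every step, with $J=Cn\sqrt{(1+\kappa)/d}$. For $2^k\le t<2^{k+1}$,
$$\frac{|\psi_{j,r,i}^{(t)}|}{ht}\le\frac1{h2^k}\sum_{t'<2^{k+1}}|\Delta\psi^{(t')}_{j,r,i}|.$$
As a vector in $i$, the right side has Euclidean norm at most $2J$. Sum the squares over $k$ and use $ht\le S\min\{1,ht\}$. This gives $\sum_iH_{j,r,i}^2\le4S^2J^2\log_2(2T^*)$. By Markov's inequality and (B),
$$|\mathcal B|\le\frac{\varepsilon n}{2(1+\kappa)S}.\tag{7}$$
In particular, all four groups are nonempty.

**The signal variables.** Let $\hat\gamma_{j,r}^{(0)}=0$ and
$$\Delta\hat\gamma_{j,r}=\sum_{y=\pm1}\sigma'(\langle\mathbf w_{j,r},y\boldsymbol\mu\rangle)\,\Delta A_y.$$
This is the update of $\gamma_{j,r}$ with each exceptional $g_i$ replaced by the corresponding group average. Hence
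$$|\Delta\hat\gamma_{j,r}|\le h\kappa\le\varepsilon,\qquad|\hat\gamma_{j,r}-\gamma_{j,r}|\le\kappa S|\mathcal B|/n\le\varepsilon/2.\tag{8}$$
Define
$$a_y=\frac1m\sum_r\big[\sigma(\hat\gamma_{y,r}-2\varepsilon)-\sigma(-\hat\gamma_{-y,r}-2\varepsilon)\big].\tag{9}$$
The shift by $2\varepsilon$ removes the neurons whose activation on the signal is uncertain.

### B.2 Scale of Coefficients

**Proof of Lemma 5.1.** Put $\hat z_i=b_i+\omega_ia$. By (3),
$$\tfrac h3g(\hat z_i)\le\Delta b_i\le\tfrac{4h}3g(\hat z_i),\qquad \Delta b_i\le h,\qquad|\Delta\hat z_i|\le\varepsilon.\tag{10}$$
For $\omega=\pm1$, let $B_\omega=\max_{I_\omega}b_i$, $U_\omega=\max_{I_\omega}\hat z_i=B_\omega+\omega a$ and $V_\omega=\min_{I_\omega}\hat z_i$. Both weights $\tau_y$ and $1-\tau_y$ lie in $[c_0,1]$, so
$$c_0\,g(U_\omega)\ge2g(V_{-\omega})\quad\Longrightarrow\quad\omega\Delta a\ge0.\tag{11}$$

*Step 1: $U_\omega\le3$ only for a bounded total time.* Let $N^{(t)}=h\,\#\{t'<t:U^{(t')}_\omega\le3\}$ and $c_1=g(4)/3$. Choose $K>0$ with $c_0g(4)\ge2g(K)$. Whenever $U_\omega\le4$ we have $\Delta B_\omega\ge c_1h$, so $B_\omega\ge c_1N$. We claim that
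$$U_\omega\ge\min\{3.5,\ c_1N-K-1\}.$$
This holds initially. The induction step has three cases.

- If $U_\omega>4$, the next value is at least $3.5$.
- If $U_\omega\le4$ and $B_\omega-U_\omega\ge K$, then $V_{-\omega}\ge-\omega a\ge K$. By (11), $\Delta U_\omega\ge c_1h\ge c_1\Delta N$.
- Otherwise $U_\omega>c_1N-K$. One step reduces $U_\omega-c_1N$ by less than $1$.

The claim follows. It shows that $U_\omega\ge-K-1$. It also shows that $N$ stops growing once $c_1N>K+4$, so $N\le C$.

*Step 2: each group has bounded spread.* The spread $U_\omega-V_\omega=\max_{I_\omega}b_i-\min_{I_\omega}b_i$ grows by at most $h$ per step. Suppose $U_\omega>3$ and the spread is at least $4$. Let $i$ and $k$ attain the maximum and the minimum after the step. Before the step, $\hat z_i\ge U_\omega-h$ and $\hat z_k\le U_\omega-4+h$. Hence $g(\hat z_k)\ge4g(\hat z_i)$, and (10) gives $\Delta b_i\le\Delta b_k$. So the spread does not grow in such a step. It follows that $U_\omega-V_\omega\le5+N\le C$.

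All $\hat z_i$ are now bounded below by a constant. Therefore $g(\hat z_i)\asymp e^{-U_\omega}$ on $I_\omega$, and $\Delta B_\omega\asymp he^{-U_\omega}$.

*Step 3: the groups stay close.* If $U_{-\omega}-U_\omega$ exceeds a large constant, then $\Delta B_{-\omega}\le\Delta B_\omega$, and $\omega\Delta a\ge0$ by (11). So $U_{-\omega}-U_\omega=B_{-\omega}-B_\omega-2\omega a$ does not increase. The barrier principle gives $|U_+-U_-|\le C$.

*Step 4: the common rate.* The signal cancels in $D=(U_++U_-)/2=(B_++B_-)/2$. Thus $\Delta D\asymp he^{-D}$ and $0\le\Delta D\le1$. Consequently $\Delta e^D\asymp h$, and $e^D\asymp1+s$. This proves the first assertion. It also gives $g_i\asymp1/(1+s)$ at every regular step, and summing proves the second. ∎

**Proof of Proposition 5.2.** Suppose that all steps before $t$ are regular. By Lemma 5.1, at all times up to $t$, typical samples satisfy
$$c_2\min\{1,s\}\le\beta_i\le C\log(1+s)$$
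for a constant $c_2>0$.

*Overlaps.* At these times,
$$|\psi_{j,r,i}|\le H_{j,r,i}\min\{1,s\},\qquad\sqrt{\kappa n/d}\,\beta_{\max}\le\varepsilon/8.\tag{12}$$
Under (B), this follows from the definition of $H$ and from $\beta_{\max}\le S$. Under (A), every sample is typical, so $\beta_{\max}\le C\min\{1,s\}\log(e+S)$. Then (12) follows from the bound $|\psi_{j,r,i}|\le C\sqrt{n(n+\kappa\log(n/\delta))/d}\,\beta_{\max}$ given by (5). By (6), (8) and (12),
$$|\langle\mathbf w_{j,r},j\boldsymbol\mu\rangle-\hat\gamma_{j,r}|\le\varepsilon.\tag{13}$$

*Outputs.* By (9) and (13), the signal patch contributes $a_y$ to $yf$, up to an error of $6\varepsilon$. The coefficient $\rho_{j,r,i}$ is nonnegative for $j=\tilde y_i$ and nonpositive otherwise. By (5), a typical noise patch therefore contributes $y\tilde y_ib_i$, up to an error of
$$\frac1m\sum_{j,r}\big(|x^{(0)}_{j,r,i}|+H_{j,r,i}\big)\le4\varsigma+\sqrt2\,\nu\le4\varepsilon.$$
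This proves (4). Taking $y=y_i$ gives the first part of (3).

*Noise update.* We have $\Delta b_i=hp_ig_i$, where $p_i$ is the fraction of $r$ with $x_{\tilde y_i,r,i}\ge0$. Let $j=\tilde y_i$. If $x^{(0)}_{j,r,i}>0$ and $H_{j,r,i}\le c_2$, then (5), (12) and induction on time give $\rho_{j,r,i}=\beta_i$ and $x_{j,r,i}>0$ up to time $t$. At most $\nu^2m/c_2^2\le\varepsilon m$ indices have $H_{j,r,i}>c_2$. So $p_i\ge\frac12-2\varepsilon$, and
$$\max_r\rho_{\tilde y_i,r,i}=\beta_i.\tag{14}$$
Likewise, a neuron with $x^{(0)}_{j,r,i}<-\varepsilon\varsigma$ and $H_{j,r,i}\le\varepsilon\varsigma$ never becomes active on $\boldsymbol\xi_i$. Under stability, at most $\varepsilon^2m$ indices have $H_{j,r,i}>\varepsilon\varsigma$. Hence $p_i\le\frac12+2\varepsilon$ in that case.

*Signal update.* By (8), the term $\sigma(\hat\gamma_{y,r}-2\varepsilon)$ can change only if $\hat\gamma_{y,r}>\varepsilon$. The term $-\sigma(-\hat\gamma_{-y,r}-2\varepsilon)$ can change only if $\hat\gamma_{-y,r}<-\varepsilon$. In either case, (13) shows that the neuron is active on $y\boldsymbol\mu$ and inactive on $-y\boldsymbol\mu$. Its $\hat\gamma$ therefore moves by $\Delta A_y$. Both terms are nondecreasing and $1$-Lipschitz in $\hat\gamma$, so $\Delta a_y=q\Delta A_y$ with $q\in[0,2]$. Step $t$ is regular, which completes the induction. ∎

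**Lemma B.1 (Alignment).** *At covered iterations, $a_y\ge0$, and both $a_y$ and every $\gamma_{y,r}$ equal $A_y+O(\varepsilon)$.*

*Proof.* Let $t_0=\lceil16\varepsilon/(c_0h\kappa)\rceil$. Up to time $t_0$, all of $\hat\gamma,A,a,b$ are $O(\varepsilon)$. Hence typical samples have $g_i=\frac12+O(\varepsilon)$, and $\Delta A_y\ge c_0h\kappa/4$. Every neuron is active on at least one of $\pm\boldsymbol\mu$, so
$$\Delta\hat\gamma_{j,r}\ge c_0h\kappa/4\qquad(t<t_0).\tag{15}$$
This proves the lemma up to $t_0$ and gives $\hat\gamma^{(t_0)}_{j,r}\ge4\varepsilon$.

Suppose that all $\hat\gamma_{j,r}>\varepsilon$ on $[t_0,t]$. By (13), $\Delta\hat\gamma_{y,r}=\Delta A_y$ on this interval, so the conclusions hold up to time $t$. It remains to show that all $\hat\gamma_{j,r}>\varepsilon$ at time $t+1$.

Fix $y$ and let $u=\log\frac{1-\tau_y}{\tau_y}-c_0\ge3c_0$. We claim that $b_i-b_k\le u+h$ for $i\in I_+$ and $k\in I_-$. This is immediate if $s\le c_0$. For the other two cases, note that $b_i-b_k\ge u$ and $a_y\ge0$ imply
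$$\frac{g(b_k-a_y)}{g(b_i+a_y)}\ge\frac{g(b_k)}{g(b_k+u)}\ge\frac{1+e^u}2.$$
If $\tau_y\le\frac14-c_0$, this ratio is at least $2+c_0$, while $p_i/p_k\le2+O(\varepsilon)$. Under stability it is at least $1+c_0$, while $p_i/p_k\le1+O(\varepsilon)$. Either way $\Delta b_i\le\Delta b_k$, and the barrier principle proves the claim.

If some $\hat\gamma_{y,r}^{(t)}\le2\varepsilon$, then $a_y=O(\varepsilon)$. The claim gives $z_i-z_k\le\log\frac{1-\tau_y}{\tau_y}$ for all such pairs. Hence $\tau_yg_k\le(1-\tau_y)g_i$, and $\Delta A_y\ge0$. Otherwise all $\hat\gamma_{y,r}^{(t)}>2\varepsilon$, and (8) keeps them above $\varepsilon$. ∎

**Lemma B.2 (Test points).** *Let $i$ be typical and $|Q_{y,i}|\ge20\varepsilon$. Then $yf(\mathbf W^{(t)},[y\boldsymbol\mu,\boldsymbol\xi_i+\boldsymbol\zeta])$ has the sign of $Q_{y,i}$, except with probability at most $2\exp(-cQ_{y,i}^2/\varrho^2)$. Here $\varrho=\varsigma+\sqrt{\kappa n/d}\,\beta_{\max}\le\varepsilon$.*

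*Proof.* The decomposition and Lemma A.1 give $v:=\sigma_\xi\max_{j,r}\|\mathbf w_{j,r}\|\le C\varrho$. Adding $\boldsymbol\zeta$ changes $f$ by at most $X=\frac1m\sum_{j,r}|\langle\mathbf w_{j,r},\boldsymbol\zeta\rangle|$. Jensen's inequality over the $2m$ terms gives $\mathbb E\exp(X^2/(16v^2))\le\sqrt2$. Apply Markov's inequality to the event $X\ge|Q_{y,i}|/2$, and use (4). ∎

If $s$ is at least a positive constant and $|Q_{y,i}|\ge c\log(1+s)$, this probability plus $|\mathcal B|/n$ is at most $\mathsf{err}$. Under (A), this uses $\beta_{\max}\le C\log(1+s)$.

### B.3 First Stage

**Proof of Theorem 4.1.** Put $P=1$ if $\min_y\theta_y\ge2+c_0$, and $P=\frac12$ otherwise. Then $\theta_y\ge2P+c_0$ and $b_i\le(P+2\varepsilon)\beta_i$. Take $s_1=\lambda^2$ for a small constant $\lambda\le c_0/8$, and take $\varepsilon_0$ small in terms of $\lambda$. Lemma B.1 applies for $s\le s_1$.

Whenever $A_y\le\lambda$, the typical samples of class $y$ have $g_i=\frac12+O(\lambda)$. Since $1-2\tau_y\ge2c_0$, this gives $\Delta A_y\ge(1-C\lambda)\theta_yh/4$. We distinguish two cases.

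- If $\kappa\le1/\lambda$, then $A_y\le\kappa s\le\lambda$ throughout, for both classes. So $A_y\ge(1-C\lambda)\theta_ys/4$ and $\beta_i\le(1+C\lambda)s/2$.
- If $\kappa>1/\lambda$, then $\theta_y\ge16$. By induction, $A_y\ge\min\{\lambda/2,2s\}=2s$, while $\beta_i\le s$.

In both cases, $A_y-P\beta_i\ge c_0s/8$ for both $y$ and all typical $i$. By Lemma B.1, $a_y-b_i\ge c_0s/16$ once $s\ge C\varepsilon$. So every typical pair has $Q_{y,i}\ge c_0s/16$. Items 1 and 2 follow from (4) and Lemma B.2. If $P=1$, then also $\gamma_{y,r}\ge\beta_i+c_0s/16$, which proves item 3. ∎

**Proof of Theorem 4.2.** We work in class $y$ and first record two comparisons.

By Lemma B.1, there is a constant $C_1\ge1$ such that
$$2A_y+\min_{I_+}b_i\ge\max_{I_-}b_k+C_1\varepsilon\quad\Longrightarrow\quad\Delta A_y\le\frac{\theta_y}2\min_{k\in I_-}\Delta\beta_k.\tag{16}$$
Indeed, the premise makes every clean margin in the class at least as large as every noisy one. So $\bar g_+\le\min_{I_-}g_k\le\bar g_-$, and (2) gives the conclusion.

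Next, let $i,k$ belong to the same group, and suppose $p_i\ge p$ at all steps $t\ge1$. Then
$$b_k\le e^{20\varepsilon}b_i/p+h.\tag{17}$$
To see this by induction, note that $t\ge1$ and $b_k\ge b_i$ imply $\Delta b_k\le e^{20\varepsilon}\Delta b_i/p$. In any other step, $b_k^{(t+1)}\le b_i^{(t)}+h$.

*Item 1.* Let $b_*=\min_{I_-}b_k$. By (17), $\max_{I_-}b_k\le(2+O(\varepsilon))b_*+h$. By Lemma 5.1, $\min_{I_+}b_i\ge c_3b_*$ for a constant $c_3>0$. Put $c_4=\min\{c_0,c_3\}/4$. If $A_y\ge(1-c_4)b_*+C_1\varepsilon$, then (16) applies and gives
$$\Delta A_y\le\frac{1-c_0}{1-4\varepsilon}\,\Delta b_*\le(1-c_4)\Delta b_*.$$
The barrier principle yields $A_y\le(1-c_4)b_*+O(\varepsilon)$. Thus every $k\in I_-$ has $z_k\ge c_4b_*-O(\varepsilon)$, which is positive for $s\ge C\varepsilon$.

*Item 2.* Let $\beta_*=\max_{I_-}\beta_k$. If $A_y\ge(1-\frac{c_0}2)\beta_*+C_1\varepsilon$, then (16) gives $\Delta A_y\le(1-\frac{c_0}2)\Delta\beta_*$. Hence $\gamma_{y,r}\le(1-\frac{c_0}2)\beta_*+O(\varepsilon)<\beta_*$ for $s\ge C\varepsilon$. Now use (14).

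*Item 3.* Let $j=-y$, and let $i$ maximize $j\chi_i$ over $I_-$. This is a maximum of at least $c_0n/2$ independent standard Gaussians. For large $n$, it is at least $\sqrt{\log n}$ with probability $1-\delta/2$.

Let $\boldsymbol\xi_k^\perp$ be the component of $\boldsymbol\xi_k$ orthogonal to $\boldsymbol\mu$. Dropping the nonnegative contribution of $\rho^{(1)}_{j,r,i}$, we obtain
$$x^{(1)}_{j,r,i}\ge x^{(0)}_{j,r,i}+j\chi_i\Big(\gamma^{(1)}_{j,r}\sqrt{\tfrac n{\kappa d}}-\tfrac{2hn}d\Big)+Z_r,\qquad Z_r=\sum_{k\ne i}\rho^{(1)}_{j,r,k}\frac{\langle\boldsymbol\xi_k^\perp,\boldsymbol\xi_i^\perp\rangle}{\sigma_\xi^2d}.$$
Under (A) we have $\gamma=\hat\gamma$. By (15), the middle term is therefore at least $ch\sqrt{n\log n/d}$.

Condition on the labels, $\boldsymbol\chi$, $\mathbf W^{(0)}$ and the other patches, without conditioning on the event of Lemma A.1. This fixes $i$ and all $\rho^{(1)}_{j,r,k}$ with $k\ne i$, and leaves $\boldsymbol\xi_i^\perp$ Gaussian. If the Gram matrix of the other patches has norm at most $2\sigma_\xi^2d$, as it does on that event, then $Z_r$ is centered with variance at most $2h^2n/d$. By Markov's inequality, outside a further event of probability $\delta/2$,
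$$\frac1m\sum_r\big(|x^{(0)}_{j,r,i}|+|Z_r|\big)\le C\delta^{-1}h\sqrt{n/d}.$$
So $x^{(1)}_{j,r,i}>0$ for all but a fraction $C/(\delta\sqrt{\log n})\le\varepsilon$ of the indices $r$.

These neurons remain active. Indeed, for $t\ge2$, induction and (12) give
$$x^{(t)}_{j,r,i}-x^{(1)}_{j,r,i}\ge\beta_i^{(t)}-\beta_i^{(1)}-\nu\min\{1,s\}>0.$$
Thus $p_i\ge1-\varepsilon$ for $t\ge1$, and $b_i\ge(1-\varepsilon)\beta_i-h$. By (17), $\max_{I_-}b_k\le(1+O(\varepsilon))\beta_i+h$. The argument of item 2 now applies with $\beta_i$ in place of $\beta_*$, and gives $A_y\le(1-\frac{c_0}2)\beta_i+O(\varepsilon)$. Hence $z_i\ge(\frac{c_0}2-\varepsilon)\beta_i-O(\varepsilon)>0$ for $s\ge C\varepsilon$. ∎

### B.4 Second and Third Stages

Write $\Lambda=\log(1+s)$. By Lemma 5.1 and Proposition 5.2, typical samples satisfy
$$b_i=\Lambda-\omega_ia_{y_i}+O(1).\tag{18}$$
The test pairs $(y,i)$ fall into four types. The last column of the table holds for typical $i$.

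| Sample $i$ | Test label | Probability | $Q_{y,i}$, up to $O(1)$ |
|---|---|---|---|
| clean | $y_i$ | $(1-\bar\tau)/2$ | $\Lambda$ |
| noisy | $y_i$ | $\bar\tau/2$ | $-\Lambda$ |
| clean | $-y_i$ | $(1-\bar\tau)/2$ | $a_1+a_{-1}-\Lambda$ |
| noisy | $-y_i$ | $\bar\tau/2$ | $a_1+a_{-1}+\Lambda$ |

**Proof of Theorem 4.3.** The margin bound follows from (3) and (18). It implies the loss bound, since $\log(1+e^{-z})\asymp e^{-z}$ for $z\ge-C$. The second row of the table and Lemma B.2 give the test error bound. The last assertion follows from (18) and Lemma B.1. ∎

**Proof of Theorem 4.4.** Put $P=\frac12$ for the claims under stability, and $P=1$ for the general claims. Then $\frac12-2\varepsilon\le p_i\le P+2\varepsilon$. Fix a class and drop its subscript. Let $\mathcal E$ denote any term of size $O((1+\kappa)(1+\varepsilon\Lambda))$.

*Lower bound.* At covered iterations, Lemma B.1, (2) and (18) give
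$$a\ge\frac\kappa2\Big[\frac{1-\tau}P(\Lambda-a)-2\tau(\Lambda+a)\Big]-\mathcal E.\tag{19}$$

*Upper bound.* This part does not need a covered iteration. Let $\Gamma=\max_r\hat\gamma_{y,r}$, so that $a\le\sigma(\Gamma-2\varepsilon)$. Whenever $\Gamma>3\varepsilon$, (8) and (13) give $\Delta\Gamma=\Delta A$. Let $t'\le t$ be the last time with $\Gamma\le3\varepsilon$, and write $\{x\}=x^{(t)}-x^{(t')}$. Then $a^{(t')}\le\varepsilon$, and
$$a^{(t)}\le\{A\}+5\varepsilon\le\frac\kappa2\Big[2(1-\tau)\{\bar b_+\}-\frac\tau P\{\bar b_-\}\Big]+\mathcal E.$$
Applying (18) at both times gives $\{\bar b_-\}\ge\{\bar b_+\}+2a^{(t)}-O(1)$. Also $\{\bar b_+\}\le\bar b_+^{(t)}=\Lambda-a^{(t)}+O(1)$. Since $2(1-\tau)>\tau/P$, substituting these two bounds in turn yields
$$a\le\frac\kappa2\Big[2(1-\tau)(\Lambda-a)-\frac\tau P(\Lambda+a)\Big]+\mathcal E.\tag{20}$$

*Stable initialization.* Inequalities (19) and (20) give $a_y=\frac{\theta_y}{1+\kappa}\Lambda+O(1+\varepsilon\Lambda)$. Therefore
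$$a_1+a_{-1}-\Lambda=\frac{4\kappa}{1+\kappa}(\tau_{\rm c}-\bar\tau)\Lambda+O(1+\varepsilon\Lambda).$$
For $s\ge s_3$ and $|\tau_{\rm c}-\bar\tau|\ge c_0$, the third row of the table has the sign of $\tau_{\rm c}-\bar\tau$ and magnitude at least $c\Lambda$. The fourth row is at least $c\Lambda$, because $a_y\ge0$. Lemma B.2 gives both claims.

*General initialization.* Solving (19) and (20) with $P=1$ gives, up to $O(1+\varepsilon\Lambda)$,
$$\frac{\kappa(1-7\tau_y)-2}{2+\kappa(1+\tau_y)}\,\Lambda\ \le\ 2a_y-\Lambda\ \le\ \frac{\kappa(2-5\tau_y)-2}{2+\kappa(2-\tau_y)}\,\Lambda.$$
Under the first hypothesis all iterations are covered, so the left inequality applies. It makes the third and fourth rows at least $c\Lambda$. Under the second hypothesis, the right inequality makes the third row at most $-c\Lambda$. The second and third rows have total probability $\frac12$. Lemma B.2 completes the proof. ∎

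## Appendix C. The Exact Trajectory, Early Stopping and Sample Selection

**Proof of Theorem 4.5.** We use a discrete form of the classical comparison argument for cooperative systems (Smith, 1995). Fix a class and a final time $s$. For $\mathbf v=(v_+,v_-)$, define
$$\mathcal A(\mathbf v)=\kappa\big((1-\tau)v_+-\tau v_-\big),\qquad(\mathbf M\mathbf v)_\pm=v_\pm\pm\mathcal A(\mathbf v).$$
Let $E_0=\varepsilon\log(e+s)$. Stability and Lemma B.1 give $z_i=\beta_i/2+\omega_iA_y+O(E_0)$ up to time $s$. Within a group, $\beta_i-\beta_k\ge CE_0$ therefore implies $g_i\le g_k$. By the barrier principle, $|\beta_i-\beta_k|=O(E_0)$.

It follows that $\mathbf v=(\bar\beta_+/2,\bar\beta_-/2)$ satisfies $\mathcal A(\mathbf v)=A_y$ and $z_i=(\mathbf M\mathbf v)_{\omega_i}+O(E_0)$. By the intermediate value theorem,
$$\mathbf v^{(t+1)}=\mathbf v^{(t)}+\tfrac h2\,g\big(\mathbf M\mathbf v^{(t)}+\mathbf e^{(t)}\big),\qquad\|\mathbf e^{(t)}\|_\infty\le E:=CE_0,\tag{21}$$
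where $g$ acts coordinatewise. The sampled solution $\mathbf v'^{(t)}=(\mathsf b_+(ht),\mathsf b_-(ht))$ also satisfies a recursion of the form (21), because $\mathsf z_\pm$ moves by at most $\varepsilon$ in time $h$.

For fixed $\mathbf e$, the map in (21) preserves the coordinatewise order. Indeed, $-\frac14\le g'<0$, the off-diagonal entries of $\mathbf M$ are negative, and its diagonal entries are at most $1+\kappa\le1/h$.

Put $\alpha=\kappa(1-2\tau)/(1+\kappa)$ and $\mathbf u=(1-\alpha,1+\alpha)$. Then $\mathbf M\mathbf u=(1,1)$. Shifting by $2E\mathbf u$ thus raises both arguments of $g$ by $2E$, which dominates the difference of the errors. Induction gives
$$\mathbf v'-2E\mathbf u\le\mathbf v\le\mathbf v'+2E\mathbf u,$$
so $\|\mathbf v-\mathbf v'\|_\infty\le4E$.

Finally, suppose $\mathcal A(\mathbf v)-\mathcal A(\mathbf v')\ge6E$. Then the first argument of $g$ is at least as large for $\mathbf v$ as for $\mathbf v'$, and the second is at most as large. Hence $\Delta\mathcal A(\mathbf v)\le\Delta\mathcal A(\mathbf v')$. The barrier principle and symmetry give $|\mathcal A(\mathbf v)-\mathcal A(\mathbf v')|\le6E+\varepsilon$. Together with Lemma B.1, this proves the theorem. ∎

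**Proof of Proposition 4.6.** The sampled solution of (1) has regular steps, with singleton groups, $p_i=\frac12$ and $q=1$. So Lemma 5.1 gives $\mathsf z_\pm=\log(1+s)+O(1)$ for all $s\ge0$. Put
$$g_\pm=g(\mathsf z_\pm),\qquad R=\frac{g_-}{g_+},\qquad R_*=\frac{1+\alpha}{1-\alpha}<\frac{1-\tau}\tau,\qquad D=\mathsf z_+-\mathsf z_-.$$

*Sample selection.* Equation (1) gives
$$2\dot D=(1+2\kappa\tau)\,g_+\,(R_*-R).$$
If $D\le\log(1+\alpha)$, then $R\le1+\alpha\le R_*-\alpha$. Since $\alpha\ge c$, this gives $\dot D\ge c/(1+s)$. Hence $D\ge c\min\{1,s\}$. In the stated range of $s$, this gap exceeds twice the error in Theorem 4.5.

*Early stopping.* From (1) and $D>0$, for $s>0$ we have $\mathsf z_+>(\mathsf b_++\mathsf b_-)/2>0$ and
$$\mathsf a=\frac\kappa{1+\kappa}\big((1-\tau)\mathsf z_+-\tau\mathsf z_-\big)>\alpha\mathsf z_+>0.\tag{22}$$
By Theorem 4.5, the values of $Q_{y,i}$ in the four rows of the table converge to $\mathsf a+\mathsf b_+$, $\mathsf a-\mathsf b_-$, $\mathsf a-\mathsf b_+$ and $\mathsf a+\mathsf b_-$. The first and last are positive. By Lemma B.2, it remains to find the signs of $F_\pm=\mathsf b_\pm-\mathsf a$.

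We have $R(0)=1$ and
$$\tfrac{d}{ds}\log R=(g_--g_+)\dot{\mathsf z}_++(1-g_-)\dot D.$$
For $1\le R<R_*$, both $\dot{\mathsf a}$ and $\dot D$ are positive, so this derivative is positive. Thus $R$ crosses each level in $[1,R_*)$ at most once, and does so upward. Moreover,
$$\frac{2\dot F_-}{g_+}=(1+\kappa\tau)R-\kappa(1-\tau),\qquad\frac{2\dot F_+}{g_+}=1+\kappa\tau R-\kappa(1-\tau).$$
Both right sides increase with $R$ and equal $1-\kappa(1-2\tau)$ at $R=1$. At $R=R_*$ they equal $\frac1{1-\alpha}$ and $\frac{1-2\alpha}{1-\alpha}$, respectively.

If $\kappa(1-2\tau)\le1$, both $F_\pm$ are positive for $s>0$. We then set $s_{\rm mem}=s_{\rm col}=0$.

Otherwise $F_-$ first decreases and then increases. Since $F_-=\log(1+s)+O(1)$, it has a unique positive zero $s_{\rm mem}\le C$. For $F_+$ there are two cases.

- If $\kappa(1-4\tau)\ge1$, then $\alpha\ge\frac12$. By (22), $F_+=\mathsf z_+-2\mathsf a<0$ for all $s>0$. We set $s_{\rm col}=\infty$.
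- If $\kappa(1-4\tau)<1$, then $\alpha<\frac12$. By (22), $F_+=(1-2\alpha)\log(1+s)+O(1)$. So $F_+$ also decreases and then increases, and it has a unique positive zero $s_{\rm col}$.

Finally, $R>1$ gives $\mathsf b_->\mathsf b_+$ for $s>0$. Hence $F_->F_+$, and $s_{\rm mem}<s_{\rm col}$ in both cases. ∎
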